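# Universal Double Exploration: One Sampler for Every Convex Outlier Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit outlier detection, an arm is an outlier when its mean reaches a threshold computed from the means of all $n$ arms. We show that this threshold can be explored almost optimally without knowing the rule that defines it. One sampler produces a confidence set that certifies any upper or lower bound on any convex symmetric function of the means, whenever a dedicated test can do so with polylogarithmically fewer samples. It yields an outlier detection algorithm that is optimal for every convex symmetric threshold, up to logarithmic factors and an additive $n$, with no smoothness assumption. The comparison is made instance by instance, against any algorithm that knows the rule and the distribution from which the means were drawn. It holds outside a set of instances of probability $\delta$, whatever that distribution is. Removing this exceptional set provably costs a polynomial factor. The main tool is a data processing inequality for exchangeable priors under adaptive sampling.

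## 1 Introduction

In pure exploration, a learner pulls the arms of a multi-armed bandit to answer a question about their unknown means. The best understood questions, such as finding the best arm or the arms above a given level, are settled by examining one or two means at a time. Much less is known, at a fixed error probability, when the answer depends on a statistic of the whole population of arms.

Outlier detection is the basic problem of this kind. Zhuang, Wang, and Wang (2017) asked for the arms whose means are at least $k$ standard deviations above the average. Zhang et al. (2020) proposed separate samplers for the two unknowns. Their algorithm ADE estimates the threshold from random arms, each pulled twice, and separately pulls the arms that remain unclassified. They asked for a better threshold estimator and for a lower bound. Behind both requests is a broader question: how should a threshold that depends on every arm be explored, and is anything lost by separating the two explorations?

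There are two obstacles. First, the right allocation seems to depend on both the rule and the instance. An average calls for a few pulls of many arms, while a maximum calls for many pulls of a few arms that must first be found. Second, the usual change-of-measure lower bounds ignore the cost of this search, so they do not identify the optimum.

We overcome both obstacles for all convex symmetric rules at once. Our threshold sampler is never told the rule, yet it matches every test designed for that rule (Theorem 2). Combined with elimination, it matches every outlier detection algorithm on all but a small set of instances (Theorem 3). Separating the two explorations therefore costs only logarithmic factors. We also give an explicit bound that holds on every instance (Theorem 4) and show that exceptional instances are unavoidable in Theorem 3 (Theorem 5).

## 2 Related Work

Locatelli, Gutzeit, and Carpentier (2016) studied a known threshold. Besides the $k$-sigma rule, unknown thresholds have been studied for the median and its absolute deviation (Zhu, Katariya, and Nowak 2020) and for the maximum minus a constant (Mason et al. 2020). Ban and He (2020) defined outliers through gaps between means. Each of these algorithms is built for its own rule.

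General methods are optimal as the error probability tends to zero (Garivier and Kaufmann 2016). Prabhu et al. (2020) list the $k$-sigma rule among their applications. At fixed confidence, Chen et al. (2017) solve general identification problems within a factor polynomial in $n$, and show that a factor $n$ can be necessary. Simchowitz, Jamieson, and Recht (2017) captured search costs by shuffling the arms, as we do. Sharp bounds for shuffled arms are now known for best-arm identification (Aronow, Kallus, and Lopatto 2026; Yao, Zhao, and Zhou 2026).

The closest work on estimation is that of Baharav et al. (2022). They evaluate a known smooth function of the means, with a second-order term quadratic in $n$ and a lower bound for linear functions. Wang et al. (2022) study minimax rates for several specific functionals of a population of arms. To our knowledge, no earlier sampler is within logarithmic factors of the instance-wise optimum for all convex symmetric functions.

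Several of our ingredients are known. The sampling schedule is a variant of Hyperband (Li et al. 2018), which builds on successive halving (Karnin, Koren, and Somekh 2013). The telescoping estimator comes from multilevel nested simulation (Giles and Haji-Ali 2019). Controlling symmetric convex functions by partial sums is classical majorization (Marshall, Olkin, and Arnold 2011), and Błasiok et al. (2017) used multiscale subsampling to sketch symmetric norms. Our data processing inequality combines the entropy argument of Csiszár (1984) with the perturbation principle of Holley and Stroock (1987). Han and Niles-Weed (2024) compare exchangeable and product mixtures under non-adaptive observations.

## 3 Problem Formulation

There are $n\ge2$ arms with unknown mean vector $y\in\mathbb R^n$. A pull of arm $i$ returns $y_i$ plus independent, centered, 1-sub-Gaussian noise, which covers rewards in $[0,1]$. The instance is *Gaussian* if the noise is standard normal.

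A set or function is *symmetric* if it is invariant under permutations of the coordinates. A *rule* is a convex symmetric function $\theta:\mathbb R^n\to\mathbb R$, and the learner must return $O^*=\{i:y_i\ge\theta(y)\}$. Examples include:

- the mean plus $k$ times the standard deviation, mean absolute deviation, Gini mean difference, or range;
- $\max_i y_i-\epsilon$, which selects the $\epsilon$-good arms;
- $\alpha\|y\|_p$, which selects heavy hitters;
- $\log(\alpha\sum_i e^{y_i})$, which selects the arms of softmax weight at least $\alpha$.

A *competitor* is an algorithm $A$ that returns a wrong set with probability at most $0.1$ on every Gaussian instance. Its sample complexity $T_A(y)$ is the least $b$ such that it stops within $b$ pulls with probability at least $0.9$, on the Gaussian instance $y$ with uniformly shuffled arms.

A *test* with budget $b$ makes at most $b$ pulls and then accepts or rejects. We write $w(v)$ for its acceptance probability on the shuffled Gaussian instance $v$. It *certifies* a set $\mathcal K$ if $w(v)\le0.2$ for all $v\notin\mathcal K$.

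For a vector with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$, let
$$S_j(v)=\sum_{i\le j}v_{(i)},\qquad N_v(x)=\#\{i:v_i>x\},\qquad G_v(t)=\sum_i(v_i-t)_+=\int_t^\infty N_v(x)\,dx.$$
Then
$$S_j(v)\le G_v(t)+jt,\quad\text{with equality at }t=v_{(j)}.\tag{1}$$
Let $\Pi(v)$ be the convex hull of the permutations of $v$, and let $v_{-i}$ omit coordinate $i$.

Throughout, $D=\lceil\log_2n\rceil$, $M=(D+1)^2$, and $L\ge C_0\log(2n)$ is an integer. The absolute constant $C_0$ is large enough to make $1/L$ and $M/L^2$ smaller than any constant required below. Implied constants are absolute.

## 4 Algorithms and Results

### 4.1 The Algorithm

Following the division introduced in ADE, we use one sampler for the threshold and another for the arms.

Fix an accuracy $\eta>0$ and let $h_s=2^s\eta$. To *measure arm $i$ at level $s$* is to pull it $\lceil8L/h_s^2\rceil$ times and set $\lambda_{i,s}$ to the average reward minus $3h_s/2$. Each pair $(i,s)$ is measured at most once, and its value is reused.

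> **Algorithm 1: Threshold sampler** (input $\eta,L$)
>
> For $\ell=0,\dots,D$:
>
> 1. Put each arm in $R_{\ell,D}$ independently with probability $2^{-\ell}$. Measure these arms at level $D$, and set $c_{\ell,D}=-\infty$.
> 2. For $s=D-1,\dots,0$:
>    - Let $R_{\ell,s}$ be the $256L^{11}4^s$ arms of $R_{\ell,s+1}$ with the largest $\lambda_{i,s+1}$, or all of them if there are fewer. Measure them at level $s$.
>    - Let $c_{\ell,s}$ be the maximum of $c_{\ell,s+1}$ and of $\lambda_{i,s+1}+4h_s$ over the arms just dropped.
>
> Repeat with fresh, negated rewards. Output the sets $\mathcal C$ and $\mathcal C_{-i}$ defined in Section 4.2.

> **Algorithm 2: Universal Double Exploration, UDE** (input $\theta$ and $\delta\in(0,0.1]$)
>
> For phases $r=1,2,\dots$, with $B_r=n2^r$ and $L_r=\lceil C_0\log(2nr/\delta)\rceil$:
>
> 1. Run Algorithm 1 with $\eta=B_r^{-1/2}$ and $L=L_r$. Mark all arms undecided.
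> 2. For $u=1,2,4,\dots$, abandoning the phase before this step exceeds $L_r^2B_r$ pulls:
>    - Pull each undecided arm $i$ another $u$ times. Let $X_i$ be the interval of radius $\sqrt{2L_r/u}$ around the average of these pulls.
>    - If "$x\ge\theta(x,v)$" has the same truth value for all $(x,v)\in X_i\times\mathcal C_{-i}$, label arm $i$ accordingly.
>    - If every arm is labeled, return the outliers.

**Remark:** Algorithm 1 does not depend on $\theta$. Its samples can be collected before the rule is chosen.

### 4.2 Construction of the Confidence Set

We estimate $G_y$ by adding up the increments of $\lambda_{i,s}$ between levels. The run with rate $2^{-\ell}$ observes the level-$s$ increments of its arms above the cutoff $c_{\ell,s}$. At each location we use the largest rate available there.

A *cell* is a pair $P=(\ell,s)$ with $0\le\ell\le D$ and $0\le s<D$. Its window is
$$W_P=\{x:\ x>c_{\ell,s},\ \text{and }x\le c_{\ell',s}\text{ for all }\ell'<\ell\}.$$
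Let $x_i^P(t)$ be the length of $(\lambda_{i,s+1},\lambda_{i,s}]\cap W_P\cap(t,\infty)$, and put
$$\hat Z_P(t,u)=2^\ell\,\#\{i\in R_{\ell,s}:x_i^P(t)>u\}.$$
With $K_0=0$ and $K_\ell=4L2^\ell$ for $\ell\ge1$, define
$$G^\pm(t)=\sum_i(\lambda_{i,D}-t)_++\sum_{P:\,W_P\cap(t,\infty)\ne\emptyset}\int_0^{3h_s}\Big(\sqrt{\hat Z_P(t,u)}\pm\tfrac12\sqrt{K_\ell}\Big)_+^2\,du.$$

The set $\mathcal C$ consists of the vectors $v$ such that
$$G^-(t)\le G_v(t)\quad\text{and}\quad G_v(t+2\eta)\le G^+(t)\qquad\text{for all }t,$$
and such that $-v$ satisfies the same conditions for the negated run. The set $\mathcal C_{-i}\subset\mathbb R^{n-1}$ is defined with the same windows, omitting arm $i$ from all sums and counts.

**Lemma 1.** *Algorithm 1 makes at most $L^{14}/\eta^2+nL$ pulls. On an event $\mathcal A$ of probability at least $1-e^{-L/2}$, we have $y\in\mathcal C$ and $y_{-i}\in\mathcal C_{-i}$ for every $i$.*

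*Proof.* Before rounding, each pair $(\ell,s)$ costs at most $2048L^{12}/\eta^2$ pulls per run. Rounding adds at most $2n(D+1)$ pulls in total. This proves the first claim.

Generate all the $\lambda_{i,s}$ in advance, independently of the sets $R_{\ell,D}$. Let $\mathcal A$ be the event that, in both runs,
$$y_i-2h_s\le\lambda_{i,s}\le y_i-h_s,\qquad\Big|\sqrt{2^\ell|U\cap R_{\ell,D}|}-\sqrt{|U|}\Big|\le\tfrac12\sqrt{K_\ell}\tag{2}$$
for all $i,s,\ell$, with $-y$ replacing $y$ in the negated run. Here $U$ ranges over the sets
$$\{i:y_i>a\}\quad\text{and}\quad\{i:\lambda_{i,s}>a,\ \lambda_{i,s+1}<a',\ \lambda_{i,s}-\lambda_{i,s+1}>a''\},$$
possibly with one arm deleted. There are $O(Dn^4)$ such sets. A binomial variable $X$ satisfies the Chernoff bound
$$\Pr\big(|\sqrt X-\sqrt{\mathbb EX}|\ge a\big)\le2e^{-a^2}.\tag{3}$$
So each condition in (2) fails with probability at most $2e^{-L}$, and a union bound gives the stated probability.

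Assume $\mathcal A$. The set $R_{D,D}$ has at most $(1+\sqrt L)^2$ arms, so none is dropped from it and $c_{D,s}=-\infty$. The windows of each level therefore partition the line. Since $\lambda_{i,s+1}\le\lambda_{i,s}\le\lambda_{i,s+1}+3h_s$,
$$(\lambda_{i,0}-t)_+=(\lambda_{i,D}-t)_++\sum_Px_i^P(t),\qquad0\le x_i^P(t)\le3h_s.\tag{4}$$

An arm of $R_{\ell,D}\setminus R_{\ell,s}$ has $y_i\le c_{\ell,s}$, and hence $x_i^P(t)=0$. Moreover, $\{i:x_i^P(t)>u\}$ is one of the sets $U$. Its size $Z_P(t,u)$ thus satisfies
$$\big|\sqrt{\hat Z_P}-\sqrt{Z_P}\big|\le\tfrac12\sqrt{K_\ell}.\tag{5}$$
Integrating over $u$ gives $G^-(t)\le\sum_i(\lambda_{i,0}-t)_+\le G^+(t)$. Finally, $\lambda_{i,0}\le y_i\le\lambda_{i,0}+2\eta$. The argument is unchanged when an arm is omitted. ∎

Call a cell *noisy* if $\ell\ge1$ and $W_P\ne\emptyset$. Noise arises only when many arms lie close below the window, which we record as follows. A *pool* is a pair $p=(\ell,s)$ with $1\le\ell\le D$, $0\le s<D$, and
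$$m_p:=L^{11}2^\ell4^s\le n/64.$$
Write $h_p=h_s$ and $K_p=K_\ell$. Then
$$h_p\sqrt{K_p}=2\eta L^{-5}\sqrt{m_p},\qquad K_p\le4L^{-10}m_p.\tag{6}$$

**Lemma 2.** *On $\mathcal A$, each noisy cell $P=(\ell,s)$ can be assigned a pool $p=(\ell,s')$, with $s'\ge s$, such that $\sup W_P\le y_{(16m_p)}+4h_p$. Let $U_P=\{i:y_i\le y_{(16m_p)}+8h_p\}$. For every $v\in\mathcal C$ and $j\in[n]$ the following hold, with sums taken over noisy cells.*

*(a) For every $t$,*
$$S_j(v)\le G_y(t)+jt+2j\eta+\sum_{P:\,\sup W_P>t}e_P,$$
*where $e_P=3h_s(2\sqrt{K_pY_P}+K_p)$ and $Y_P=\#\{i\in U_P:y_i>t+h_s\}$.*

*(b) There are vectors $\epsilon^P\in[0,1]^n$, supported on $U_P$, in which any $r$ entries sum to at most $2\sqrt{K_pr}$, with the following property. If $\mathcal P$ is any set of noisy cells, $0\le\alpha_i\le(1-\sum_{P\in\mathcal P}\epsilon_i^P)_+$, and $\sum_i\alpha_i=j$, then*
$$S_j(v)\ge\sum_i\alpha_iy_i-2j\eta-\sum_{P\notin\mathcal P}6h_p\sqrt{K_pj}.$$

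**Remark:** The negated run gives the same lemma for $-y$ and $-v$. Every statement about $(y,\mathcal C)$, here and below, also holds for $(y_{-i},\mathcal C_{-i})$ by the same proof, with dimension $n-1$ and the same $D$ and $L$.

### 4.3 Theoretical Results

**Theorem 1 (Correctness).** *For every rule and every instance, UDE returns a set other than $O^*$ with probability at most $\delta$.*

Our main result says that $\mathcal C$ is as informative as any dedicated test. We write $F^n$ for the law of $n$ independent draws from $F$.

**Theorem 2 (Universality).** *Fix any probability law $F$ on $\mathbb R$ and any test with budget $b\le(20\eta)^{-2}$. There is a symmetric set $\mathcal B$ with $F^n(\mathcal B)\le e^{-L/2}$ for which the following holds. Suppose the test certifies a symmetric set $\mathcal K$ that is convex or has convex complement. If $y\notin\mathcal B$ and $w(y)\ge1/2$, then $\mathcal C\subseteq\mathcal K$ on the event $\mathcal A$.*

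In particular, $\mathcal K$ may be $\{f\le c\}$ or $\{f\ge c\}$ for any convex symmetric $f$. The test may depend on $f$, $c$ and $F$, while Algorithm 1 depends on none of them. The proof builds two instances, one more spread out than $y$ and one less, that bracket all of $\mathcal C$ and that the test cannot distinguish from $y$.

Let $\Psi(T)=(T+n)\log^{14}\!\big(n\log(T+3)/\delta\big)$.

**Theorem 3 (Sample Complexity).** *For every rule $\theta$, law $F$ and competitor $A$, there is a symmetric set $\mathcal B$ with $F^n(\mathcal B)\le\delta$ such that, on every instance with $y\notin\mathcal B$, UDE stops within $O(\Psi(T_A(y)))$ pulls with probability at least $1-\delta$.*

This is also a lower bound. Outside $\mathcal B$, the competitor cannot improve on UDE by more than logarithmic factors and an additive $n$, even though it may know $F$.

**Remark:** Suppose $y$ has $d$ distinct entries. Under its empirical law, the permutations of $y$ have total probability at least $(n+1)^{-d}$, by the method of types. For $\delta<(n+1)^{-d}$, such a $y$ is therefore never exceptional, even for a competitor that knows its sorted means.

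For Lipschitz rules there is an explicit bound without exceptions. Let $\Delta_i=|y_i-\theta(y)|$ and $\Delta_{\min}=\min_i\Delta_i$.

**Theorem 4 (Explicit Bound).** *Suppose the rule satisfies $|\theta(v)-\theta(v')|\le\kappa\|v-v'\|_2/\sqrt n$. On every instance with $\Delta_{\min}>0$, with probability at least $1-\delta$, UDE stops within $O(\Psi(T))$ pulls, where*
$$T=\sum_i\Delta_i^{-2}+\kappa^2\Delta_{\min}^{-2}.$$

In general, no algorithm can satisfy Theorem 3 with $\mathcal B=\emptyset$.

**Theorem 5 (Exceptions Are Necessary).** *For all large $n$ there are a rule and a set $\mathcal Y$ of instances such that:*

1. *each $y\in\mathcal Y$ has a competitor $A_y$ with $T_{A_y}(y)=O(n^{3-1/32}\log n)$;*
2. *every competitor $A$ has $T_A(y)=\Omega(n^3/\log n)$ for some $y\in\mathcal Y$.*

**Comparison with ADE:** For the $k$-sigma rule and rewards in $[0,1]$, Zhang et al. (2020) prove the bound $\sum_i\Delta_i^{-2}+\max\{1,k/\sigma\}^2\Delta_{\min}^{-2}$ up to logarithms, where $\sigma$ is the standard deviation of the means. Theorem 4 applies with $\kappa=1+k$ and removes the unbounded factor $\sigma^{-2}$. Theorems 2 and 3 answer their estimator and lower-bound questions for Gaussian rewards, for this rule and every other convex symmetric one. Our logarithmic factors and constants are much larger than theirs, and we make no claim about practical performance or running time.

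## 5 Conclusion

For convex symmetric thresholds, double exploration can be split into a universal threshold sampler and ordinary elimination, at only logarithmic cost on all but a small set of instances. Three questions remain. The exponent 14 is not optimized, and the true price of ignoring the rule is unknown. Median-based rules are not convex and fall outside our results. Finally, our optimality statements use Gaussian noise, and variance-adaptive versions would be useful for Bernoulli rewards.

---

## Appendix A: Proof of the Confidence Bounds

*Proof of Lemma 2.* Let $P=(\ell,s)$ be noisy. Then
$$\sup W_P\le c_{\ell-1,s}=\lambda_{i,s'+1}+4h_{s'}$$
for some arm $i$ dropped in forming $R_{\ell-1,s'}$, where $s'\ge s$. All $256L^{11}4^{s'}$ arms kept at that step have means above $\lambda_{i,s'+1}$. Put $m=L^{11}2^\ell4^{s'}$. By (2), at least $(\sqrt{128m}-\sqrt{2^{\ell-1}L})^2\ge100m$ arms have means above $\lambda_{i,s'+1}$. Hence $(\ell,s')$ is a pool and $\lambda_{i,s'+1}\le y_{(16m)}$, even if one arm is omitted.

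(a) If $x_i^P(t)>0$, then $y_i>t+h_s$ and $y_i\le\sup W_P+4h_s$, so $i\in U_P$. Thus $Z_P(t,u)\le Y_P$. By (5), the term of $P$ in $G^+(t)$ is at most
$$\int_0^{3h_s}\big(\sqrt{Z_P}+\sqrt{K_p}\big)^2du\le\sum_ix_i^P(t)+e_P.$$
Cells with $\ell=0$ are exact. By (1), $S_j(v)\le G^+(t)+j(t+2\eta)$, and (4) completes the bound.

(b) Take $t=v_{(j)}$, so that $S_j(v)\ge G^-(t)+jt$. The function $g(r)=(\sqrt r-\sqrt{K_p})_+^2$ is convex, nondecreasing and 1-Lipschitz. Give the arm with the $r$th largest positive $x_i^P(t)$ the value $\epsilon_i^P=1-g(r)+g(r-1)$, and give all other arms zero. Any $r$ entries then sum to at most $r-g(r)\le2\sqrt{K_pr}$. By (5), the term of $P$ in $G^-(t)$ is at least
$$\int_0^{3h_s}g(Z_P)\,du=\sum_i(1-\epsilon_i^P)x_i^P(t).$$

For $P\in\mathcal P$, this is at least $\sum_i\alpha_ix_i^P(t)$. For other noisy cells it is at least $\sum_i\alpha_ix_i^P(t)-3h_p\sum_i\alpha_i\epsilon_i^P$. Since $\alpha$ is an average of indicators of $j$-element sets, $\sum_i\alpha_i\epsilon_i^P\le2\sqrt{K_pj}$. Now use (4) and
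$$\sum_i\alpha_i(\lambda_{i,0}-t)_++jt\ge\sum_i\alpha_iy_i-2j\eta.\qquad∎$$

**Lemma 3.** *Suppose $S_j(\pm u)\le S_j(\pm v)+aj+a'\sqrt j$ for all $j$ and both signs, where $a,a'\ge0$. Then $u$ is within Euclidean distance $a\sqrt n+2a'\sqrt{1+\log n}$ of $\Pi(v)$. If $a'=0$, then $u\in\Pi(v)+[-a,a]^n$.*

*Proof.* For $g\in\mathbb R^n$, put $\beta_j(g)=(g_{(j)})_+-(g_{(j+1)})_+\ge0$, with $\beta_n(g)=(g_{(n)})_+$. Rearrangement and summation by parts give
$$\max_{z\in\Pi(v)}\langle g,z\rangle=\sum_j\beta_j(g)S_j(v)+\sum_j\beta_j(-g)S_j(-v),$$
and likewise for $u$. Moreover, $\sum_jj(\beta_j(g)+\beta_j(-g))=\|g\|_1$, and
$$\sum_j\beta_j(g)\sqrt j=\sum_j(g_{(j)})_+\big(\sqrt j-\sqrt{j-1}\big)\le\|g\|_2\sqrt{1+\log n}.$$
Therefore
$$\langle g,u\rangle\le\max_{z\in\Pi(v)}\langle g,z\rangle+a\|g\|_1+2a'\sqrt{1+\log n}\,\|g\|_2.$$
Both claims follow by convex separation. ∎

## Appendix B: Proof of Theorem 1

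Phase $r$ computes at most $n\log_2(2L_r^2B_r)$ intervals $X_i$, each of which misses $y_i$ with probability at most $2e^{-L_r}$. Its event $\mathcal A$ fails with probability at most $e^{-L_r/2}$. These probabilities sum to at most $\delta/(2r^2)$.

Hence, with probability at least $1-\delta$, the event $\mathcal A$ holds in every phase and every $X_i$ contains $y_i$. Call this event $\mathcal A^*$. On it, $(y_i,y_{-i})\in X_i\times\mathcal C_{-i}$, so every label is correct. ∎

## Appendix C: Proof of Theorem 2

### C.1 Two instances that bracket the confidence set

For each pool $p=(\ell,s)$, choose $q_p$ with
$$F((q_p,\infty))\le8m_p/n\le F([q_p,\infty)).$$
Let $d_p=q_p+8h_p$ and $I_p=[q_p,d_p]$. Call $p$ *heavy* if $nF(I_p)\ge4m_p$. Set
$$\omega_p=2^{-s}L^{-3},\qquad K'_p=\omega_p^2m_p=L^4K_p/4.$$

Call $y$ *regular* if the following hold for every pool, and also hold for $-y$ under the reflected law:

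- $N_y(q_p)<16m_p$;
- if $p$ is heavy, then $I_p$ contains at least $2m_p$ entries of $y$;
- if $p$ is not heavy, then $N_y(d_p)\ge2m_p$.

By (3), irregular vectors have $F^n$-probability at most $e^{-L}$. For regular $y$ we have $y_{(16m_p)}\le q_p$. So in Lemma 2, $\sup W_P\le q_p+4h_p$, and the arms of $U_P$ have means at most $d_p$.

A *push* in $I_p$ changes a vector $z$ into $z'$ by moving only entries in $I_p$ and keeping them there, subject to the conditions below. Let $J(x)$ and $J'(x)$ count the entries in $(x,d_p]$ before and after. For all $x\in[q_p,d_p)$ we require $|J'-J|\le5\omega_pn$, together with one of the following:

- *Upward push:* $J'\ge J$ and $J'\ge\min\{(\sqrt J+\sqrt{K'_p})^2,\ m_p\}$.
- *Downward push:* $J'\le J$, and $J'\le(\sqrt J-\sqrt{K'_p})_+^2$ wherever $J\le m_p$.

A *spreading* of $y$ applies one upward push per heavy pool, in order of increasing $d_p$. A *shrinking* applies one downward push per heavy pool, in order of decreasing $q_p$. In both cases these *direct* pushes are followed by the *reflected* ones, obtained by applying the same procedure to the negated vector with the reflected law.

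Let $y$ be regular and let $\zeta$ be a median of its entries. Since $N_y(q_p)<n/4$, direct intervals lie in $[\zeta,\infty)$. Likewise, reflected intervals lie in $(-\infty,\zeta]$. Three facts hold at every stage $z$ of either procedure.

**(i)** We have $\sup|N_z-N_y|\le10ML^{-3}n\le n/100$ and $\int|N_z-N_y|\le80ML^{-3}\eta n\le\eta n/4$.

**(ii)** Reflected pushes do not change $N_z$ on $[\zeta,\infty)$. By (i), they do not change the largest $0.49n$ order statistics. The mirror statement holds for direct pushes.

**(iii)** When its turn comes, each interval contains at least $2m_p$ entries. Initially it contains that many among the $18m_p<0.49n$ most extreme entries on its side, and by (ii) the other family of pushes preserves them. Within its own family, the ordering ensures that no earlier push increases $N_z(d_p)$ or decreases the number of entries that are at least $q_p$.

**Lemma 4.** *Let $y$ be regular, with a spreading $z^+$ and a shrinking $z^-$. On $\mathcal A$, every $v\in\mathcal C$ satisfies*
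$$v\in\Pi(z^+)+[-4\eta,4\eta]^n,\qquad z^-\in\Pi(v)+[-4\eta,4\eta]^n.$$

*Proof.* We show that, for every $j$,
$$S_j(z^-)-4j\eta\le S_j(v)\le S_j(z^+)+4j\eta.\tag{7}$$
By (ii), the argument does not depend on which family of pushes comes first. It thus applies to the negated vectors too, and Lemma 3 finishes the proof.

Call a noisy cell *large* if its pool has $m_p\ge4j$, and *small* otherwise. By (6), a small cell has $K_p\le j$ and $h_p\sqrt{K_pj}\le4L^{-5}j\eta$. Small cells therefore contribute at most $j\eta$ in total to the error in Lemma 2(b). The same holds in Lemma 2(a) when $N_y(t)\le j$.

If $j>n/4$, all noisy cells are small. Apply (a) with $t=y_{(j)}$, and (b) with $\mathcal P=\emptyset$ and $\alpha$ the indicator of the top $j$ arms. This gives $|S_j(v)-S_j(y)|\le3j\eta$. By (i), $|S_j(z^\pm)-S_j(y)|\le j\eta$, and (7) follows. Assume from now on that $j\le n/4$.

*Upper bound.* Write $z=z^+$ and $t=z_{(j)}$. By (i), $t\ge\zeta$, so $N_y(t)\le N_z(t)<j$.

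Consider a large cell $P=(\ell,s)$ with $\sup W_P>t$. Then $t+h_s<d_p$, so $N_y(d_p)<j$ and $p$ is heavy. Since $y$ has at least $2m_p>j$ entries in $I_p$, we also have $t\ge q_p$.

For $x\in[t,t+h_s]$, the number of entries of $y$ in $(x,d_p]$ lies between $Y_P$ and $j$. Earlier pushes can only increase this number, and they leave the count above $d_p$ unchanged. Since $(\sqrt j+\sqrt{K'_p})^2\le m_p$, the push in $I_p$ gives
$$N_z(x)\ge N_y(x)+2\sqrt{K'_pY_P}+K'_p.$$
Integrating yields $G_z(t)-G_y(t)\ge L^2e_P/6\ge Me_P$. So the large cells together contribute at most $G_z(t)-G_y(t)$. Lemma 2(a) and (1) give $S_j(v)\le S_j(z)+3j\eta$.

*Lower bound.* Write $z=z^-$, let $\mathcal P$ be the set of large cells, and put
$$\bar\alpha_i=\Big(1-\sum_{P\in\mathcal P}\epsilon_i^P\Big)_+,\qquad\Phi(x)=\sum_{y_i>x}\bar\alpha_i.$$
We claim that
$$\Phi(x)\ge\min\{j,N_z(x)\}\quad\text{for all }x.\tag{8}$$
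Given this, fill weights $\alpha_i\le\bar\alpha_i$ in decreasing order of $y_i$ until they total $j$. Integrating (8) gives $\sum_i\alpha_iy_i\ge S_j(z)$, and Lemma 2(b) gives $S_j(v)\ge S_j(z)-3j\eta$.

To prove (8), take any $x^*\ge x$, and let $r=N_y(x^*)$ and $r_p=(r-N_y(d_p))_+$. Then
$$\Phi(x)\ge\Phi(x^*)\ge r-\sum_{P\in\mathcal P}2\sqrt{K_pr_p}.\tag{9}$$
By (6), the cells with $m_p\le r$ contribute at most $4ML^{-5}r\le r/4$ to the sum. If $x<\zeta$, choose $x^*=x$. Then $r\ge n/2$, every cell is of this kind, and $\Phi(x)\ge3n/8\ge j$.

If $x\ge\zeta$, let $k=N_z(x)$. Place a marker at $x$ and undo the direct pushes from last to first. Just before undoing the push in $I_p$, move the marker to $d_p$ if its position $\xi$ lies in $[q_p,d_p)$ and $J'(\xi)=0$. Let $x^*$ be its final position. Moving the marker does not change the number of entries above it, and undoing a push cannot decrease that number. The number therefore rises monotonically from $k$ to $r$.

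Consider a pool with $m_p>r$ and $r_p>0$. Then $x^*<d_p$ and $N_y(d_p)<m_p$, so $p$ is heavy. When its push is undone, the marker has $\xi\ge q_p$ by (iii), and it does not move. Hence $J'(\xi)>0$ and $J(\xi)\le r<m_p$. It follows that
$$r-k\ge J(\xi)-J'(\xi)\ge K'_p+2\sqrt{K'_pJ'(\xi)}.$$
Also $J'(\xi)\ge k-N_y(d_p)$, so $r_p\le(r-k)+J'(\xi)$. Together these give $\sqrt{K'_pr_p}\le\frac32(r-k)$, that is,
$$2\sqrt{K_pr_p}\le6L^{-2}(r-k).$$
The cells with $m_p>r$ thus contribute at most $(r-k)/2$ to (9).

If no large cell has $m_p\le r$, then $\Phi(x)\ge r-(r-k)/2\ge k$. Otherwise $r\ge4j$, and $\Phi(x)\ge r/4\ge j$. This proves (8). ∎

### C.2 A data processing inequality

The next lemma says that, on $k$ exchangeable arms in an interval of length $H$, a budget of $b$ pulls reveals only about a $bH^2/k$ fraction of the information in the means.

**Lemma 5.** *Let $Q$ be a law on an interval $I$ of length $H$, and let $\nu$ be an exchangeable law on $I^k$. If a test on $k$ Gaussian arms has budget $b$ and $k\ge\max\{4,16bH^2L\}$, then*
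$$|\mathbb E_\nu w-\mathbb E_{Q^k}w|\le40\sqrt{\frac{bH^2L}{k}\,\mathrm{KL}(\nu\|Q^k)}+4ke^{-L}.$$

*Proof.* We may assume the divergence is finite. Let $\tau=\lfloor1/(8H^2L)\rfloor$, and modify the experiment in two ways.

First, when the test requests pull number $\tau+1$ of an arm, reveal that arm's mean and let the test simulate its remaining pulls. There are at most $8bH^2L\le k/2$ reveals.

Second, stop and reject if the log-likelihood of some unrevealed arm varies by more than 1 over $I$. That variation is at most $H|\Xi|+\tau H^2/2$, where $\Xi$ is the sum of the arm's noises so far. By Doob's inequality, $|\Xi|\le\sqrt{2\tau L}$ throughout with probability at least $1-2e^{-L}$. Stopping thus changes each acceptance probability by at most $2ke^{-L}$.

Fix a history that has not been stopped. Under $Q^k$, the posterior of the unrevealed means is a product $\pi=\bigotimes_i\pi_i$ with $\pi_i\le e^2\pi_j$ for all $i,j$. Under $\nu$, the posterior $\nu'$ has a symmetric density with respect to $\pi$, since $d\nu/dQ^k$ is symmetric. Define
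$$\gamma=\mathrm{KL}(\nu'\|\pi),\qquad\gamma_i=\mathrm{KL}(\nu'_i\|\pi_i),\qquad\gamma_{i|j}=\mathbb E_{\nu'}\,\mathrm{KL}\big(\nu'(y_i\in\cdot\mid y_j)\,\|\,\pi_i\big).$$
Convexity gives $\gamma_i\le\gamma_{i|j}$.

The density $g$ of $(y_i,y_j)$ with respect to $\pi_i\otimes\pi_j$ is symmetric, and
$$\gamma_{i|j}=\int\mathrm{Ent}_{\pi_i}\big(g(\cdot,x)\big)\,\pi_j(dx),\qquad\mathrm{Ent}_\rho(f)=\inf_{c>0}\int\Big(f\log\frac fc-f+c\Big)d\rho.$$
The last integrand is nonnegative, so exchanging $\pi_i$ and $\pi_j$ gives $\gamma_{i|j}\le e^4\gamma_{j|i}$. Relative entropy to a product measure is superadditive, so $\sum_{j\ne i}\gamma_{j|i}\le\gamma$. Averaging over the at least $k/4$ other unrevealed arms yields
$$\gamma_i\le4e^4\gamma/k\quad\text{for every unrevealed arm }i.\tag{10}$$

A reveal of arm $i$ adds $\gamma_i$ to the divergence between the laws of the histories. A pull adds at most $4H^2\gamma_i$, as follows. Actual pulls occur only if $H\le1$. In that case any two mixtures of unit Gaussians with means in $I$ have $\chi^2$-divergence at most $e^{H^2}-1\le2H^2$, by convexity. Write $\nu'_i-\pi_i=a(\rho-\rho')$, where $a$ is the total variation distance and $\rho,\rho'$ are laws on $I$. The triangle inequality bounds the $\chi^2$-divergence between the two laws of the next reward by $8H^2a^2$. By Pinsker's inequality, this is at most $4H^2\gamma_i$.

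At the stopping time just before any given pull or reveal, the chain rule gives $\mathbb E_\nu\gamma\le\mathrm{KL}(\nu\|Q^k)$, where $\gamma$ is counted as zero if that step never occurs. Summing (10) over at most $b$ pulls and $8bH^2L$ reveals bounds the divergence between the histories by
$$\frac{48e^4bH^2L}{k}\,\mathrm{KL}(\nu\|Q^k).$$
Pinsker's inequality completes the proof. ∎

### C.3 The test cannot detect the pushes

**Lemma 6.** *For every test with $b\eta^2\le1$, there is a symmetric set $\mathcal B$ with $F^n(\mathcal B)\le e^{-L/2}$ such that the following holds. Every $y\notin\mathcal B$ is regular, and if $w(y)\ge1/2$, it has a spreading $z^+$ and a shrinking $z^-$ with $w(z^\pm)\ge0.4$.*

*Proof.* We first realize a push by resampling, and then control the whole sequence.

*One push.* Fix a pool and write $\omega=\omega_p$ and $\phi(u)=\arcsin\sqrt u$. For a law $Q$ on $I_p$ with tail $V(x)=Q((x,d_p])$, let $Q'$ be the law on $I_p$ with tail
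$$V'(x)=\sin^2\big(\phi(V(x))\pm3\omega\big),\qquad x\in[q_p,d_p).$$
The angle is clipped to $[0,\pi/2]$, and the sign is the direction of the push.

Let $\psi(a)=\sin2a$ on $[0,\pi/2]$ and zero elsewhere. The laws $Q$ and $Q'$ are the images of the density $\psi$ and of a translate $\psi'$ by $\mp3\omega$ under the same map,
$$a\mapsto\inf\{x\in[q_p,d_p):\phi(V(x))\le a\},\qquad\inf\emptyset=d_p.$$
Let $\bar Q=(Q+Q')/2$. Since $|\psi-\psi'|\le6\omega$, data processing and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(Q\|\bar Q),\ \mathrm{KL}(Q'\|\bar Q)\le\int_{-3\omega}^{\pi/2+3\omega}\min\Big\{6\omega,\frac{36\omega^2}{\psi}\Big\}=O\Big(\omega^2\log\frac1\omega\Big)=O(\omega^2L).\tag{11}$$

The empirical tail $\hat V$ of $k$ independent draws with tail $V$ satisfies
$$\Pr\Big(\sup_x|\phi(\hat V(x))-\phi(V(x))|>\omega\Big)\le2(k+1)e^{-k\omega^2}.\tag{12}$$
To see this, reduce to uniform variables and apply Chernoff's bound to each of the $k+1$ values of $\hat V$. The binary relative entropy obeys
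$$\mathrm{kl}(u\|u')\ge-2\log\cos(\phi(u)-\phi(u'))\ge(\phi(u)-\phi(u'))^2.$$

Suppose that $I_p$ contains $k\ge2m_p$ entries and that we replace them by independent draws from $Q'$. Suppose also that the old and new empirical tails are within angle $\omega$ of $V$ and $V'$, respectively. Almost surely, $J'=0$ where $V'=0$ and $J'=k$ where $V'=1$. So $\phi(J/k)$ moves by at most $5\omega$, and it moves in the required direction either by at least $\omega$ or all the way to the endpoint. The sine has slope at least $1/\sqrt2$ on $[0,\pi/4]$, and $\omega\sqrt{k/2}\ge\sqrt{K'_p}$. The replacement is therefore a push.

*The sequence.* Take the at most $2M$ intervals of a spreading, or of a shrinking, in their prescribed order. Set $F_0=F$. At step $t$, let $Q$ be $F_{t-1}$ conditioned on the current interval, chosen arbitrarily if that interval has probability zero. Obtain $F_t$ by replacing this conditional law with $Q'$. Obtain $y^t$ from $y^{t-1}$ by redrawing its entries in the interval from $Q'$. This transition maps $F_{t-1}^n$ to $F_t^n$.

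Let $z$ be the final vector, and let $\mathcal B'$ be the symmetric set of regular $y$ for which
$$\mathbb E\big[w(z)\,\mathbf 1\{\text{every step is a push}\}\mid y^0=y\big]<w(y)-0.1.\tag{13}$$
Suppose that $F^n(\mathcal B')\ge e^{-L}$, and draw $y^0$ from $F^n$ conditioned on $\mathcal B'$. Then each $y^t$ is exchangeable and has density at most $e^L$ with respect to $F_t^n$.

By (12), the probability that a given step has $k\ge2m_p$ entries and is not a push is at most $4(n+1)e^{L-2K'_p}\le e^{-L}$. By (iii), except with probability $2Me^{-L}$, every step has $k\ge2m_p$ and is a push.

Next we bound the change in $\mathbb Ew$ during one step. Condition on which coordinates lie in the interval and on the values of the others, which the test can simulate. The conditional law $\nu$ of the $k$ inside coordinates is exchangeable, and the chain rule gives $\mathbb E\,\mathrm{KL}(\nu\|Q^k)\le L$. With $H=8h_p$ and $k\ge2m_p$,
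$$bH^2L/k\le16L^{-10},\qquad bH^2\omega^2\le64L^{-6}.$$
Apply Lemma 5 to the pairs $(\nu,Q^k)$, $(Q^k,\bar Q^k)$ and $(Q'^k,\bar Q^k)$, and use (11). The step changes $\mathbb Ew$ by $O(L^{-2})$, including the contribution of the case $k<2m_p$.

Summing over the steps gives
$$\mathbb E\big[w(z)\,\mathbf 1\{\text{every step is a push}\}\big]\ge\mathbb Ew(y^0)-O(M/L^2),$$
which contradicts (13). Hence $F^n(\mathcal B')<e^{-L}$. Let $\mathcal B$ consist of the irregular vectors and the two sets $\mathcal B'$, one for spreading and one for shrinking. ∎

### C.4 Completing the proof

We use the following standard consequence of the chain rule and Pinsker's inequality.

**Fact.** *If two Gaussian instances differ by at most $a$ in each coordinate, and a test pulls the differing arms at most $b$ times in total, then its acceptance probabilities differ by at most $a\sqrt b/2$.*

Take $\mathcal B$ and $z^\pm$ from Lemma 6. Since $b\le(20\eta)^{-2}$, the Fact gives $w\ge0.3$ throughout the cubes $z^\pm+[-4\eta,4\eta]^n$. Both cubes therefore lie in $\mathcal K$. Let $v\in\mathcal C$.

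If $\mathcal K$ is convex, then by symmetry it contains $\Pi(z^+)+[-4\eta,4\eta]^n$. By Lemma 4, it contains $v$.

If the complement of $\mathcal K$ is convex and contains $v$, then it contains $\Pi(v)$. By Lemma 4, $\Pi(v)$ meets the cube around $z^-$, which is a contradiction. ∎

## Appendix D: Proof of Theorem 3

Fix a phase $r$ and let $b=\lfloor B_r/400\rfloor$. For $x\in\mathbb R$, a power of two $u\le B_r$, and a label $o$, define a test on $n-1$ arms as follows. Add a simulated Gaussian arm of mean $x$, shuffle, and run $A$. Accept if $A$ stops within $b$ pulls, pulls the simulated arm at most $u$ times, and gives it label $o$. Reject before either limit is exceeded.

Let $X=[x-0.2/\sqrt u,\ x+0.2/\sqrt u]$ and
$$\mathcal K=\{v:\text{the first arm of }(x',v)\text{ has true label }o\text{ for every }x'\in X\}.$$
If $v\notin\mathcal K$, some $x'\in X$ makes label $o$ wrong. With simulated mean $x'$, the acceptance probability is at most $0.1$. By the Fact, it is at most $0.2$ with mean $x$. So the test certifies $\mathcal K$.

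The set $\mathcal K$ is symmetric. If $o$ is "outlier", it is an intersection of the convex sets $\{v:\theta(x',v)\le x'\}$. If $o$ is "normal", its complement is a projection of the convex set $\{(x',v):x'\in X,\ \theta(x',v)\le x'\}$. Theorem 2 applies in both cases.

Let $\mathcal B$ contain every $y$ such that, for some $i,r,u,o$, the vector $y_{-i}$ is exceptional for the test with $x=y_i$. Condition (13) is jointly measurable in $x$ and the remaining means. By Fubini's theorem,
$$F^n(\mathcal B)\le\sum_r2n(1+\log_2B_r)e^{-L_r/2}\le\delta.$$

Now let $y\notin\mathcal B$ have $T=T_A(y)<\infty$. Assume $\mathcal A^*$, and consider the first phase with $B_r\ge400T$. Let $n_i$ be the expected number of pulls of arm $i$ among the first $b$ pulls of the shuffled competitor. Let $u_i$ be the least power of two that is at least $\max\{1,10n_i\}$. Then $\sum_iu_i\le20b+n\le B_r$.

Take $x=y_i$, $u=u_i$, and the true label of arm $i$. By Markov's inequality, this test accepts $y_{-i}$ with probability at least $0.9-0.1-0.1>1/2$. Theorem 2 gives $\mathcal C_{-i}\subseteq\mathcal K$.

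UDE therefore labels arm $i$ once $X_i\subseteq X$. This holds when its batch size reaches $200L_ru_i$, after at most $800L_ru_i$ pulls of that arm. The total is at most $800L_rB_r\le L_r^2B_r$, so the phase succeeds.

By Lemma 1, the cost through this phase is $O(L_r^{14}B_r)$. Since $B_r=O(T+n)$ and $r=O(\log(T+3))$, this is $O(\Psi(T))$. ∎

## Appendix E: Proof of Theorem 4

We first show that, on $\mathcal A$, every $v\in\mathcal C$ satisfies
$$|S_j(\pm v)-S_j(\pm y)|\le2j\eta+\eta\sqrt{nj}/L.\tag{14}$$
The lower bound follows from (6) and Lemma 2(b), with $\mathcal P=\emptyset$ and $\alpha$ the indicator of the top $j$ arms.

For the upper bound, apply Lemma 2(a) at $t=y_{(j)}+a$, where $a=8\eta L^{-5}\sqrt{n/j}$. A cell with $K_p>j$ has $m_p>j$ and $4h_p\le a$ by (6). Thus $\sup W_P\le t$, and the cell does not contribute. Every other cell has $e_P\le18\eta L^{-5}\sqrt{nj}$. Since $G_y(t)+jt\le S_j(y)+ja$, (14) follows.

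By Lemma 3, each of $v$ and $y$ is within distance $3\eta\sqrt n$ of the convex hull of the other's permutations. Apply this to $\mathcal C_{-i}$ and the convex symmetric function $\theta(y_i,\cdot)$. For all $v\in\mathcal C_{-i}$,
$$|\theta(x,v)-\theta(y)|\le\kappa|x-y_i|/\sqrt n+3\kappa\eta.$$

Assume $\mathcal A^*$, and take the first phase with $B_r\ge36T$. Then $3\kappa\eta\le\Delta_{\min}/2$, so arm $i$ is labeled after $O(1+L_r(1+\kappa^2/n)\Delta_i^{-2})$ pulls. These sum to $O(n+L_rT)\le L_r^2B_r$. The phase succeeds, and the total cost is $O(\Psi(T))$. ∎

## Appendix F: Proof of Theorem 5

Let $h=1/n$, $j=n^{1/8}$, $\rho=j^{-1/4}$ and $a=h/j^3$. Define
$$\theta(v)=G_v(h)-2hj-400h\sqrt j.$$
Let $F_\alpha$ be uniform on $[2h,4h]$ with probability $\alpha/n$, and zero otherwise. Under $F_\alpha^n$, the variable $G_y(h)$ has mean $2h\alpha$ and variance at most $9h^2\alpha$.

Let $\mathcal Y$ consist of the vectors $y$ in the support of $F_j^n$ that have $\theta(y)\le-300h\sqrt j$ and at most $2j$ nonzero entries, pairwise more than $4a$ apart. Chebyshev's inequality and a union bound over pairs give $F_j^n(\mathcal Y)\ge0.99$ for large $n$. On $\mathcal Y$, every arm is an outlier.

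*Part 2.* Put $j'=j+400\sqrt j$. Under $F_{j'}^n$ there are no outliers with probability at least $0.99$. Also
$$\mathrm{KL}(F_{j'}^n\|F_j^n)\le n\chi^2(F_{j'}\|F_j)=O(1).$$
Suppose $T_A\le b$ throughout $\mathcal Y$. The test "$A$ returns $[n]$ within $b$ pulls" accepts with probability at least $0.79$ under $F_j^n$ and at most $0.11$ under $F_{j'}^n$. Lemma 5, with $k=n$, $H=4h$ and $L=\lceil C_0\log(2n)\rceil$, gives $b=\Omega(n^3/\log n)$.

*Part 1.* Fix $y\in\mathcal Y$. The competitor $A_y$ performs the steps below. It uses $O(\epsilon^{-2}\log n)$ pulls for an estimate of accuracy $\epsilon$, so that all estimates are accurate with probability at least $0.99$.

1. Estimate every mean within $h/\rho$. Check that all estimates have absolute value at most $2h/\rho$.
2. Select each arm independently with probability $\rho$, and estimate the selected means within $h/3$. Flag those whose estimates exceed $2h/3$.
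3. Estimate the flagged means within $a$. Check that these estimates are within $a$ of distinct nonzero entries of $y$.

If both checks pass, it returns $[n]$. Otherwise it runs UDE with $\delta=0.01$. On the instance $y$, with probability at least $0.9$, the checks pass after
$$O\big((\rho n+j^7)h^{-2}\log n\big)=O(n^{3-1/32}\log n)$$
pulls.

It remains to verify correctness on an arbitrary instance $v$. Suppose the estimates are accurate. The first check fails unless $\|v\|_\infty\le3h/\rho$, so assume this bound. Call an arm with $v_i>h$ *stray* if it is more than $2a$ from every nonzero entry of $y$. Call two arms *twins* if both are within $2a$ of the same nonzero entry.

Selecting a stray arm, or both arms of a twin pair, makes the last check fail. If there are at least $5/\rho$ stray arms or at least $5/\rho^2$ disjoint twin pairs, such a selection occurs with probability at least $1-e^{-5}$.

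Otherwise, remove the stray arms and a maximal family of disjoint twin pairs. The remaining arms above $h$ are within $2a$ of distinct entries of $y$. Hence
$$G_v(h)\le G_y(h)+4ja+\frac5\rho\cdot\frac{3h}\rho+\frac{10}{\rho^2}\cdot4h\le G_y(h)+60h\sqrt j.$$
Then $\theta(v)\le-240h\sqrt j<-3h/\rho$, so $[n]$ is the correct answer. The total error probability of $A_y$ is at most $0.01+e^{-5}+0.01<0.1$. ∎
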